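# A Short Proof of the Primal-Dual Bound for Capacitated Supply-Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that suppliers produce goods in whole batches and ship them to consumers along arcs of limited capacity, and that a prescribed total amount must be delivered at minimum production cost. This is the *capacitated supply-demand (CSD)* problem. Its demands are splittable, its costs are nonnegative, and any number of batches may be bought. Fujito and Yabuta stated a ratio for their primal-dual algorithm on this problem. The ratio is at most $\max\{2,d\}$ when each consumer is adjacent to at most $d$ suppliers, and can be smaller depending on the capacities. Their analysis passes through submodular functions on integer vectors and rests on a lemma whose proof is omitted.

We give a short, complete proof of their bound in its general form, for the same algorithm. The main step fills the network greedily twice, taking the suppliers in opposite orders, and adds the two flows. The only outside result needed for the bound is the augmenting path theorem.

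## 1 Introduction

### 1.1 Capacitated Supply-Demand Problem

Suppose a set $A$ of suppliers serves a set $B$ of consumers. Supplier $i$ sells batches of size $\kappa_i\in\mathbb Z_{>0}$ at a price $w_i\ge 0$ each. Consumer $j$ accepts at most $b_j\in\mathbb Z_+$ units, of which at most $c_{ij}\in\mathbb Z_+$ may come from $i$. In all, $R\in\mathbb Z_+$ units must be delivered. Let $\delta^-(j)$ be the set of suppliers having an arc to $j$, so that $c_{ij}=0$ for $i\notin\delta^-(j)$.

For a matrix $f$ indexed by $A\times B$, a set in place of an index denotes summation. Thus $f(i,B)=\sum_{j\in B}f_{ij}$ and $f(S,j)=\sum_{i\in S}f_{ij}$. We write $|f|=f(A,B)$, and $\mathbf e^i$ for the $i$th unit vector.

**Definition 1.** A *flow for* $x\in\mathbb Z_+^A$ is a nonnegative matrix $f$ such that, for all $i$ and $j$,
$$f_{ij}\le c_{ij},\qquad f(A,j)\le b_j,\qquad f(i,B)\le\kappa_ix_i,\qquad |f|\le R.$$
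Let $\rho(x)$ be the largest value $|f|$ of such a flow. The vector $x$ is a *solution* if $\rho(x)=R$. A solution is *minimal* if $x-\mathbf e^i$ is not a solution for any $i$ with $x_i>0$.

CSD asks for a solution minimizing $\sum_iw_ix_i$. We assume that a solution exists. The flows for $x$ are the usual $s$–$t'$ flows in a network with arcs $(s,i)$, $(i,j)$, $(j,t)$ and $(t,t')$, of capacities $\kappa_ix_i$, $c_{ij}$, $b_j$ and $R$, respectively.

### 1.2 Related Problems and Previous Work

Fujito and Yabuta [7] introduced CSD as a common extension of several covering problems. Their algorithm PD extends Fujito's algorithm for submodular set cover [6] and uses inequalities of the kind introduced by Wolsey [11]. They first analyze PD for *submodular integer cover*, using results of Gale–Politof and Topkis, and then specialize to CSD. The decisive estimate on minimal solutions is their Lemma 11, whose proof is deferred to a full version. We know of no published proof of it.

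Several special cases have analyses of their own. With $d=\max_j|\delta^-(j)|\ge2$, these include:

- factor $d$ for partial set cover, by Bar-Yehuda [1] and Fujito [6];
- factor $d$ for covering integer programs, by Carr et al. [3];
- factor 2 for vertex cover with soft capacities, and factor $d$ in hypergraphs, by Guha et al. [8];
- factor 2 for partial vertex cover with soft capacities, by Mestre [9] and by Bar-Yehuda et al. [2].

In other directions, Peis et al. [10] give a general primal-dual framework whose ratio depends on the range of the constraint coefficients. Dabas et al. [4] obtain factor $d+1$ for soft-capacitated hypergraph vertex cover with a constant number of coverage quotas.

### 1.3 Summary of Results

We prove the main theorem of [7], Theorem 12 there: PD has approximation ratio at most
$$\alpha=\max\left\{2,\ \max_{j\in B,\ D\subset\delta^-(j)}\ \frac{\sum_{i\in\delta^-(j)-D}\min\{c_{ij},\,b_j^D\}}{b_j^D}\right\},\qquad b_j^D=b_j-c(D,j).\tag{1}$$
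The inner maximum ranges over pairs with $b_j^D>0$.

The algorithm and the outer plan, which is to bound minimal solutions of residual instances, come from [7]. That plan is familiar from [1, 6]. The factor-two charge for suppliers that sell several batches is in the spirit of [8].

The simplification is in two places.

1. An identity checked one consumer at a time (Lemma 2) and a direct lower bound (Lemma 4) replace the theory of submodular functions on lattices.
2. Two greedy flows give the estimate on minimal solutions (Lemma 5). They handle batch sizes, arc capacities and partial coverage together, with no induction, cut structure or extremal choice of flow. To our knowledge this argument is new.

No lemma of [7] is assumed. The abstract statement on submodular integer cover, Theorem 9 of [7], is neither used nor claimed.

## 2 Approximating Capacitated Supply-Demand

### 2.1 Preliminaries and Residual Instances

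Put $u_i=\lceil c(i,B)/\kappa_i\rceil$. Once $x_i\ge u_i$, the constraint $f(i,B)\le\kappa_ix_i$ is redundant. For $S\subseteq A$, let $\chi^S$ equal $u_i$ on $S$ and $0$ elsewhere. Define
$$R_S=R-\rho(\chi^S),\qquad \Delta_S(i)=\rho(\chi^S+\mathbf e^i)-\rho(\chi^S)\quad(i\in A-S).$$

When $R_S>0$, the *residual instance* $I_S$ has suppliers $A-S$ with their original batch sizes, total requirement $R_S$, and
$$b^S_j=\max\{0,\,b_j-c(S,j)\},\qquad c^S_{ij}=\min\{c_{ij},\,b^S_j\}.$$
Let $\rho_S$ denote its function $\rho$. Vectors on $A-S$ are extended by zeros when convenient.

**Lemma 2.** *If $R_S>0$, then $\rho(\chi^S+z)=\rho(\chi^S)+\rho_S(z)$ for all $z\in\mathbb Z_+^{A-S}$. In particular, $z$ solves $I_S$ iff $\chi^S+z$ solves the original instance, and*
$$\Delta_S(i)=\rho_S(\mathbf e^i)=\min\{\kappa_i,\ R_S,\ c^S(i,B)\}.\tag{2}$$

*Proof.* First drop the bound on $|f|$ in both instances. Let $h=\sum_j\min\{b_j,c(S,j)\}$, and let $M(z)$ be the maximum flow value for $z$ in $I_S$.

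If the suppliers outside $S$ send a total of $\varphi_j$ to $j$, the most that $j$ can receive with the help of $S$ is
$$\min\{b_j,\ c(S,j)+\varphi_j\}=\min\{b_j,\,c(S,j)\}+\min\{b_j^S,\,\varphi_j\}.$$
These amounts are attainable for all $j$ at once, since the supplier constraints in $S$ are redundant. Nothing is lost by reducing the outside shipments until $\varphi_j\le b_j^S$ for all $j$, and the outside shipments with this property are exactly the flows of $I_S$. So the maximum flow value for $\chi^S+z$ is $h+M(z)$.

Restoring the bound gives $\rho(\chi^S+z)=\min\{R,\,h+M(z)\}$. Taking $z=0$ and using $R_S>0$ gives $h=\rho(\chi^S)$. Hence $\rho(\chi^S+z)=h+\min\{R_S,M(z)\}=h+\rho_S(z)$. The last equality in (2) holds because $c^S_{ij}\le b^S_j$. □

### 2.2 Primal-Dual Schema

The algorithm of [7] is restated in Fig. 1. A supplier with $\Delta_F(i)=0$ is never selected, and ties are broken arbitrarily.

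> 1. Set $F\leftarrow\emptyset$ and $\bar w\leftarrow w$.
> 2. While $R_F>0$:
>    - choose $k\in A-F$ with $\Delta_F(k)>0$ minimizing $\bar w_k/\Delta_F(k)$, and call this ratio $y_F$;
>    - set $\bar w_i\leftarrow\bar w_i-y_F\Delta_F(i)$ for all $i\in A-F$;
>    - add $k$ to $F$.
> 3. Set $x\leftarrow\chi^F$. For each $i\in F$, last added first, lower $x_i$ to the least value for which $x$ remains a solution.
> 4. Output $x$.

**Fig. 1.** Algorithm PD for CSD

We check in Sect. 3 that the choice in Step 2 is always possible. Let $\mathcal S$ be the family of sets $F$ for which $y_F$ is defined. Step 2 keeps $\bar w\ge0$, and leaves $\bar w_k=0$ once $k$ has been added. Hence $y\ge0$, and the output $x$ satisfies
$$\sum_{S\in\mathcal S:\ i\notin S}y_S\Delta_S(i)\le w_i\quad(i\in A),\qquad\text{with equality if }x_i>0.\tag{3}$$

**Lemma 3.** *For each $S\in\mathcal S$, the restriction $z$ of the output $x$ to $A-S$ is a minimal solution of $I_S$.*

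*Proof.* Since $\chi^S+z\ge x$, Lemma 2 shows that $z$ solves $I_S$. Let $z_i>0$, and let $\tilde x$ be the current vector just after Step 3 has treated $i$. No member of $S$ has been treated yet, so $\chi^S+z\le\tilde x$. As $\tilde x-\mathbf e^i$ is not a solution, neither is $\chi^S+z-\mathbf e^i$. By Lemma 2, $z-\mathbf e^i$ does not solve $I_S$. □

### 2.3 Analysis

The next two lemmas concern an arbitrary instance with $c_{ij}\le b_j$ for all $i,j$. In such an instance, one batch of supplier $i$ can deliver
$$\Delta(i)=\min\{\kappa_i,\ R,\ c(i,B)\}.$$

**Lemma 4.** *Every solution $x$ satisfies $\sum_i\Delta(i)x_i\ge R$.*

*Proof.* Take a flow $f$ of value $R$ for $x$. Since $x_i$ is a nonnegative integer,
$$f(i,B)\le\min\{\kappa_ix_i,\,R,\,c(i,B)\}\le\Delta(i)x_i.$$
Sum over $i$. □

For the upper bound we use the augmenting path theorem [5]: in a network with integer capacities, any integral flow can be turned into a maximum flow by augmentations along simple source–sink paths of the residual network. Such a path never returns to the source, so *the flow on an arc leaving the source never decreases*.

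**Lemma 5.** *Let $\beta\ge2$, and suppose that $c_{ij}\le b_j$ and $c(A,j)\le\beta b_j$ for all $i,j$. Then every minimal solution $x$ satisfies $\sum_i\Delta(i)x_i\le\beta R$.*

*Proof.* Let $U=\{i:x_i=1\}$ and $W=\{i:x_i\ge2\}$. Number $U$ as $1,\dots,p$, where possibly $p=0$.

*Two greedy flows.* Start with $f=0$. For $i=1,\dots,p$, and for each $j\in B$ in turn, raise $f_{ij}$ as far as possible while keeping $f$ a flow for $x$. Build $f'$ in the same way, using the order $i=p,\dots,1$. Both flows are integral, and by symmetry we may assume $|f|\ge|f'|$. Call $j$ *full* if $f(A,j)=f'(A,j)=b_j$. For $i\in U$ put
$$q_{ij}=\begin{cases}c_{ij}&\text{if $j$ is full,}\\ f_{ij}+f'_{ij}&\text{otherwise.}\end{cases}$$

*Suppliers in $U$.* We claim that $q(i,B)\ge\Delta(i)$ for every $i\in U$. Since $q_{ij}\ge\max\{f_{ij},f'_{ij}\}$, this is clear if $i$ ships at least $\Delta(i)$ in one of the two flows. That covers $i=1$ and $i=p$, each of which ships into an empty network in one of the two runs.

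So let $1<i<p$, and suppose that $i$ ships less than $\Delta(i)\le\kappa_i$ in both flows. Then its batch size stops it in neither run. Nor does the total $R$ stop it, for otherwise $x-\mathbf e^p$ or $x-\mathbf e^1$ would be a solution. Hence each of $f_{ij}$ and $f'_{ij}$ was raised until its arc or its consumer was saturated. If $j$ is not full, one of these two entries therefore equals $c_{ij}$. Thus $q_{ij}\ge c_{ij}$ for all $j$, and $q(i,B)\ge c(i,B)\ge\Delta(i)$. This proves the claim.

On the other hand, every consumer $j$ satisfies
$$q(U,j)\le\frac\beta2\bigl(f(A,j)+f'(A,j)\bigr).$$
For full $j$ this follows from $c(U,j)\le\beta b_j$, and for the others from $\beta\ge2$. Summing $q$ by rows and by columns gives
$$\sum_{i\in U}\Delta(i)\le\frac\beta2\bigl(|f|+|f'|\bigr)\le\beta|f|.\tag{4}$$

*Suppliers in $W$.* Augment $f$ to a flow $g$ of value $R$ for $x$. No supplier ships less in $g$ than in $f$, so $g(W,B)\le R-|f|$. For $i\in W$ we have $g(i,B)>\kappa_i(x_i-1)$, since otherwise $x-\mathbf e^i$ would be a solution. As $x_i\le2(x_i-1)$ on $W$,
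$$\sum_{i\in W}\Delta(i)x_i\le2\sum_{i\in W}\kappa_i(x_i-1)\le2\,g(W,B)\le\beta\,(R-|f|).\tag{5}$$
Adding (4) and (5) completes the proof. □

NOTE: Lemma 11 of [7] is stated with $\kappa_i$ in place of $\Delta(i)$. Some truncation is necessary, as one supplier and one consumer with $\kappa=3$ and $b=c=R=1$ show. The truncated form is the one that the ratio requires.

## 3 Application to Algorithm PD

**Theorem 6 (Theorem 12 of [7]).** *On every feasible CSD instance with nonnegative costs, PD outputs a solution of cost at most $\alpha$ times the optimum, where $\alpha$ is given by (1).*

*Proof.* Let $x^*$ be an optimal solution, and let $S\subseteq A$ have $R_S>0$. Replacing $x_i^*$ by $u_i$ on $S$ leaves a solution. So, by Lemma 2, the restriction of $x^*$ to $A-S$ solves $I_S$. Lemma 4 and (2) give
$$R_S\le\sum_{i\notin S}\Delta_S(i)x_i^*.\tag{6}$$
In particular some $\Delta_S(i)$ is positive. Thus Step 2 can always proceed, and it ends after at most $|A|$ iterations. The output $x$ is a solution by construction.

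Now let $S\in\mathcal S$. The instance $I_S$ satisfies the hypotheses of Lemma 5 with $\beta=\alpha$. Indeed, $c^S_{ij}\le b^S_j$ by definition. The inequality $c^S(A-S,j)\le\alpha b_j^S$ is trivial if $b_j^S=0$ or $\delta^-(j)\subseteq S$, and otherwise follows from (1) with $D=S\cap\delta^-(j)$. By Lemmas 3 and 5 and by (2),
$$\sum_{i\notin S}\Delta_S(i)x_i\le\alpha R_S.\tag{7}$$
Using (3), (7), (6) and then (3) again,
$$\sum_iw_ix_i=\sum_{S\in\mathcal S}y_S\sum_{i\notin S}\Delta_S(i)x_i\le\alpha\sum_{S\in\mathcal S}y_SR_S\le\alpha\sum_{S\in\mathcal S}y_S\sum_{i\notin S}\Delta_S(i)x_i^*\le\alpha\sum_iw_ix_i^*.\qquad\square$$

Each summand in the numerator of (1) is at most the denominator, which gives the following.

**Corollary 7.** *On the same instances, PD has ratio at most $\max\{2,d\}$, where $d=\max_{j\in B}|\delta^-(j)|$.*

NOTE: Corollary 13 of [7] states the ratio as $d$. This agrees with Corollary 7 for $d\ge2$, but fails for $d=1$. Give each of three suppliers its own consumer, with $\kappa_i=c_{ii}=b_i$ equal to $2,2,3$, costs $4,4,7$, and $R=3$. Then PD buys from the first two suppliers at cost 8, whereas the optimum is 7.

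**Running Time.** Let the network have $n$ nodes and $m$ arcs, and let one maximum flow computation take time $M(n,m)$. By (2), an iteration of Step 2 takes $O(m)$ time. In Step 3, let $v$ be the value of $\rho$ with $x_i$ temporarily set to zero. Cuts avoiding $(s,i)$ have capacity at least $R$, because the current vector is a solution. By the max-flow min-cut theorem, capacity $a$ on $(s,i)$ therefore gives flow value $\min\{R,v+a\}$. The required value of $x_i$ is thus $\lceil(R-v)/\kappa_i\rceil$. One flow computation per supplier suffices, and PD runs in time $O(nM(n,m))$, as stated in [7].
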